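# Semidefinite Programming on Edges and Triangles: Tight Message Bounds for Equivariant GNNs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph neural networks (GNNs) are increasingly trained as surrogates for convex solvers. For semidefinite programs (SDPs) with an $n\times n$ variable, the architecture known to be expressive enough sends $n^3$ messages per layer, however sparse the data are. We determine how many messages are needed. Let $m$ be the number of entries in the sparsity pattern and $\alpha$ its arboricity. (1) On chordal patterns, the edge-based refinement of Barceló et al., extended by constraint nodes, determines feasibility, the optimal value, and the minimum-norm solution on the pattern. It sends $O(\alpha m)$ messages besides those that read the constraints, and the corresponding GNNs are universal for solution prediction. (2) Chordality characterizes the hereditary, union-closed classes of patterns on which this refinement works. On arbitrary patterns, $O(nm)$ messages suffice. (3) We prove unconditional lower bounds for every equivariant message-passing scheme built from the pattern, at any depth and width. They match the first bound up to a constant and the second up to at most a logarithmic factor.

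## 1 Introduction

A neural surrogate for a solver must be able to tell apart inputs whose solutions differ. For linear programs, the Weisfeiler–Leman (WL) test on the variable–constraint graph does this, so a layer needs only a constant number of messages per nonzero coefficient [7, 13].

Semidefinite programs are harder. Qian and Morris [16] showed that the variable–constraint versions of 1WL and of the non-folklore 2WL test both fail. They also showed that a folklore version, VC-2-FWL, is sufficient. However, VC-2-FWL stores $n^2$ states and sends $n^3$ messages in every layer, even for a tridiagonal program. This cost has already motivated a sparsity-aware variant for Max-Cut [6]. For general programs it leaves a question open: *Can an equivariant GNN represent the solutions of sparse SDPs with a linear number of messages per layer?*

The known negative results concern particular tests, and do not exclude a different architecture that is both cheap and sufficient. So there is a second question: *How many messages must any equivariant GNN for SDPs send?*

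**Our contributions.** We answer both questions, starting from an idea of Barceló et al. [2]. Their EB-1WL test keeps colors only on the edges of a graph and combines two colors only across a triangle. A round then costs $O(\alpha m)$, by a bound of Chiba and Nishizeki. They use the test to distinguish graphs. We run it on the sparsity pattern of an SDP, add constraint nodes, and call the result VC-EB. We prove:

1. On chordal patterns, VC-EB determines the optimal value and the minimum-norm solution on the pattern (Theorem 1). No constraint qualification is needed. Chordal patterns include trees and banded, block-diagonal and block-arrow matrices. When cliques have bounded size, the cost per layer falls from cubic to linear.
2. Among classes of patterns closed under induced subgraphs and disjoint unions, VC-EB determines the value exactly on the chordal ones (Theorem 2). On arbitrary patterns, a test with $O(nm)$ messages determines the whole solution (Theorem 3).
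3. Both costs are essentially optimal among all equivariant schemes, including those with arbitrary auxiliary nodes (Theorem 4).
4. The neural version of VC-EB approximates the solution map on every distribution of solvable chordal instances of a given size (Theorem 5).

The worst-case numbers of messages per layer are as follows, omitting a term linear in the size of the constraints. The bound of [16] is $O(n^3)$ in each row.

| Patterns | Upper bound | Lower bound |
|---|---|---|
| chordal | $O(\alpha m)$ | $\Omega(\alpha m)$ |
| $m=\Theta(n^{1+1/d})$, for a fixed integer $d\ge1$ | $O(nm)$ | $\Omega(nm)$ |
| maximum degree 24 | $O(n^2)$ | $\Omega(n^2/\log n)$ |

In particular, the cubic cost of VC-2-FWL is optimal on dense programs, and sparsity alone does not permit near-linear cost.

**Related work.** The closest result is the sufficiency theorem of [16], which is proved by following a first-order solver on dense matrices. Yau et al. [20] relate message passing to low-rank SDP relaxations of constraint satisfaction problems. Their networks start from random vectors, whereas ours are deterministic and equivariant.

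Averaging a solution over color classes is the idea behind *dimension reduction* for linear programs [13] and for SDPs [15]. The SDP reductions project onto a Jordan algebra. Indeed, a unital orthogonal projection preserves positive semidefiniteness only if its range is closed under squaring [15, Theorem 2.1]. Squaring fills in a sparse pattern, so this argument is unavailable to us. We show instead that the average has a positive semidefinite *completion*.

*Chordal sparsity* is a classical tool in SDP solvers [19]. Our key lemma uses a block form of the recurrences for selected entries of a sparse inverse [11, 18]. Those recurrences assume an elimination order, which an equivariant network does not have. The new point is that the edge colors identify all the blocks that the recurrences need. Elimination also appears in [2], where it is applied to the small graph whose homomorphisms are counted. Here it is applied to the input graph.

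Our *lower bounds* adapt two known ideas: twisted covers, as in Cai, Fürer and Immerman [5], and supports of gates in symmetric circuits [1]. Viewing a higher-order GNN as message passing on a transformed graph follows Jogl et al. [14].

## 2 Preliminaries

**Graphs.** Let $G=(V,E)$ be a simple graph with $n$ vertices, and let $N[v]$ be the closed neighborhood of $v$. The *entries* of $G$ are the ordered pairs in
$$\hat E=\{(u,v) : u=v \text{ or } \{u,v\}\in E\},$$
and we put $m=|\hat E|=n+2|E|$. The *arboricity* $\alpha$ is the least positive number of forests that cover $E$.

A graph is *chordal* if its only induced cycles are triangles. A vertex $v$ is *simplicial* if $N[v]$ is a clique. Every nonempty chordal graph has a simplicial vertex [10].

**Matrices.** We use the inner product $\langle X,Y\rangle=\sum_{u,v}X_{uv}Y_{uv}$ and its norm $\|\cdot\|$. The map $P$ sets all positions outside $\hat E$ to zero.

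For symmetric $S$, the matrix $S_+$ is obtained by replacing the negative eigenvalues by zero. It is a polynomial in $S$, and it is the nearest positive semidefinite matrix to $S$. Moreover,
$$\langle S,Y\rangle\le\langle S_+,Y\rangle\le\|S_+\|\,\|Y\|\qquad\text{for all }Y\succeq0, \tag{1}$$
with equality when $Y$ is a nonnegative multiple of $S_+$.

**Semidefinite programs.** An *instance* $\mathcal I$ consists of a graph $G$, called its *pattern*, symmetric matrices $C$ and $A_k$ ($k\in K$) that vanish outside $\hat E$, and a vector $b\in\mathbb R^K$. Its value is
$$\operatorname{val}(\mathcal I)=\inf\{\langle C,X\rangle : \mathcal AX=b,\ X\succeq0\}\in[-\infty,+\infty],$$
where $\mathcal AX=(\langle A_k,X\rangle)_{k\in K}$. The variable $X$ is not required to be sparse. We write $z$ for $|K|$ plus the total number of nonzero coefficients of the $A_k$.

The instance is *solvable* if the infimum is attained. As in [16], the learning target is then the unique optimal solution $X^*(\mathcal I)$ of minimum norm. A *Max-Cut relaxation* is an instance whose constraints are $X_{vv}=1$ for all $v\in V$. We allow $C$ to have entries of either sign.

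## 3 An edge-based WL test for SDPs

The VC-EB test colors the entries and the constraints of an instance, using disjoint sets of colors. Initially $c^{0}(u,v)=([u=v],C_{uv})$ and $c^{0}(k)=b_k$. The update is
$$
\begin{aligned}
c^{\ell+1}(u,v)=\Big(&c^{\ell}(u,v),\\
&\{\!\{(c^{\ell}(u,x),c^{\ell}(v,x))\mid x\in N[u]\cap N[v]\}\!\},\\
&\{\!\{((A_k)_{uv},c^{\ell}(k))\mid k\in K,\ (A_k)_{uv}\ne0\}\!\}\Big),
\end{aligned}\tag{2}
$$
$$
c^{\ell+1}(k)=\Big(c^{\ell}(k),\ \{\!\{((A_k)_{uv},c^{\ell}(u,v))\mid (u,v)\in\hat E,\ (A_k)_{uv}\ne0\}\!\}\Big).\tag{3}
$$
The second line of (2) is the triangle aggregation of [2]. Since we use closed neighborhoods, it also carries their two endpoint aggregations, through the entries $(u,u)$ and $(v,v)$.

Two instances are *equivalent* if their multisets of colors agree in every round. Two entries, or two constraints, have the same *stable color* if their colors agree in every round.

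**Computational cost of VC-EB.** The diagonal entries contribute $m$ pairs to the second line of (2). An off-diagonal entry $(u,v)$ contributes at most $1+\min(\deg u,\deg v)$ pairs. Chiba and Nishizeki [9, Lemma 2] proved that
$$\sum_{\{u,v\}\in E}\min(\deg u,\deg v)\le2\alpha|E|.$$
The other multisets have total size $O(z)$. This gives:

**Proposition 1.** *A round of VC-EB updates $m+|K|$ colors and sends $O(\alpha m+z)$ messages.*

A chordal pattern of treewidth $w\ge1$ has $\alpha\le w$ and $m\le(2w+1)n$. Its cost is therefore $O(w^2n+z)$.

## 4 The distinguishing power of VC-EB

We first prove sufficiency on chordal patterns (Sec. 4.1). We then show that VC-EB needs chordality (Sec. 4.2), treat arbitrary patterns (Sec. 4.3), and prove the lower bounds (Sec. 4.4).

### 4.1 Expressivity

**Theorem 1.** *Let $\mathcal I$ have a chordal pattern, and let $\mathcal I'$ be any equivalent instance. Then $\operatorname{val}(\mathcal I)=\operatorname{val}(\mathcal I')$, and either both instances are solvable or neither is. If they are solvable, and entries $(u,v)$ of $\mathcal I$ and $(u',v')$ of $\mathcal I'$ have the same stable color, then*
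$$X^*(\mathcal I)_{uv}=X^*(\mathcal I')_{u'v'}.$$

*Proof.* The idea is to study the matrices that are constant on color classes. Their powers leave the pattern, but on a chordal graph the part that stays inside is again constant on color classes. This is enough to average a feasible solution over the classes, which carries it from one instance to the other.

**Part 1: Powers of color-constant matrices.** Call a coloring $c$ of the entries of a graph *coherent* if no diagonal entry shares a color with an off-diagonal one, and $c(u,v)$ determines the multiset
$$\{\!\{(c(u,x),c(v,x))\mid x\in N[u]\cap N[v]\}\!\}.\tag{4}$$
The stable coloring of VC-EB is coherent. Let $W$ be the space of matrices that vanish outside $\hat E$ and are constant on color classes. The color of a vertex $u$ is $c(u,u)$. We need four facts.

**(F1)** *The color $c(u,v)$ determines $c(u,u)$, $c(v,u)$ and $c(v,v)$.* The only pair in (4) whose first component is a diagonal color is $(c(u,u),c(v,u))$. The only pair whose second component is a diagonal color is $(c(u,v),c(v,v))$.

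**(F2)** *The space $W$ contains the identity and is closed under transposition and under $X\star Y:=P(XY)$.* The first claim holds by definition, and the second follows from (F1). For $X,Y\in W$ and $(u,v)\in\hat E$, the number
$$(XY^{\mathsf T})_{uv}=\sum_{x\in N[u]\cap N[v]}X_{ux}Y_{vx}$$
is determined by (4). This gives the third.

**(F3)** *Let $R$ be a union of vertex color classes. Split a matrix in $W$ into blocks according to $R$ and $V\setminus R$. Each block, padded with zeros, lies in $W$. The restriction of $c$ to $G[R]$ is coherent, and its color-constant matrices, padded with zeros, lie in $W$.* By (F1), the color of an entry reveals which of its endpoints lie in $R$. In particular, the pairs in (4) with $x\notin R$ can be recognized and discarded.

**(F4)** *The simplicial vertices form a union of vertex color classes.* A vertex $u$ is simplicial exactly when $|N[u]\cap N[v]|=|N[u]|$ for all $v\in N[u]$. The left side is determined by $c(u,v)$. The color $c(u,u)$ determines both the right side and the multiset of the colors $c(u,v)$.

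**Lemma 1.** *Let $c$ be a coherent coloring of a chordal graph. Then $P(S^j)\in W$ for every symmetric $S\in W$ and every $j\ge0$.*

*Proof.* We first show, by induction on the number of vertices, that
$$P(S^{-1})\in W\quad\text{for every symmetric positive definite }S\in W.\tag{5}$$
Let $U\neq\emptyset$ be the set of all simplicial vertices, and let $R=V\setminus U$. Adjacent simplicial vertices have equal closed neighborhoods. Hence $G[U]$ is a disjoint union of cliques $U_1,\dots,U_s$. All vertices of $U_i$ have the same closed neighborhood $U_i\cup R_i$, where $R_i\subseteq R$, and this neighborhood is a clique.

Write $S$ in blocks according to $U$ and $R$, and define $M$ and $T$ by
$$S=\begin{pmatrix}D&F\\F^{\mathsf T}&H\end{pmatrix},\qquad M=D^{-1}F,\qquad T=H-F^{\mathsf T}M.$$
We regard all blocks as padded with zeros. By (F3) and (F4), the matrices $D,F,H$ and the identity on $U$ lie in $W$.

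All powers of $D$ are supported on $\bigcup_iU_i\times U_i\subseteq\hat E$. They therefore equal the corresponding $\star$-powers and lie in $W$. Since $D^{-1}$ is a polynomial in $D$, it lies in $W$ as well. This proves (5) if $R$ is empty.

Otherwise, $M$ is supported on $\bigcup_iU_i\times R_i$, and $F^{\mathsf T}M$ is supported on $\bigcup_iR_i\times R_i$. Both sets lie in $\hat E$. Thus
$$M=D^{-1}\star F\in W,\qquad T=H-F^{\mathsf T}\star M\in W.$$
The Schur complement $T$ is positive definite on $R$. By (F3) and the induction hypothesis for $G[R]$, the matrix $Z=P(T^{-1})$ lies in $W$. Now
$$S^{-1}=\begin{pmatrix}D^{-1}+MT^{-1}M^{\mathsf T}&-MT^{-1}\\-T^{-1}M^{\mathsf T}&T^{-1}\end{pmatrix}.$$

For $u\in U_i$ and $v\in R_i$ we have
$$(MT^{-1})_{uv}=\sum_{x\in R_i}M_{ux}(T^{-1})_{xv}.$$
Every pair $(x,v)$ in this sum is an entry, because $R_i$ is a clique. Hence $P(MT^{-1})=M\star Z\in W$.

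For $u,u'\in U_i$ we have
$$(MT^{-1}M^{\mathsf T})_{uu'}=\sum_{v\in R_i}(MT^{-1})_{uv}M_{u'v}.$$
Every pair $(u,v)$ in this sum is an entry. Hence $P(MT^{-1}M^{\mathsf T})=(M\star Z)\star M^{\mathsf T}\in W$. All four blocks of $P(S^{-1})$ thus lie in $W$, which proves (5).

Finally, let $S\in W$ be any symmetric matrix. For small $|t|$, statement (5) applied to $I-tS$ gives $\sum_{j\ge0}t^jP(S^j)\in W$. Differentiating at $t=0$ shows that each coefficient lies in $W$. ∎

**Part 2: Averaging.** The next lemma holds on any graph.

**Lemma 2.** *Let $W$ be a linear space of matrices supported on $\hat E$ that is closed under transposition. Suppose that $P(S^j)\in W$ for all symmetric $S\in W$ and all $j\ge0$. Let $\Pi$ be the orthogonal projection from $\mathbb R^{V\times V}$ onto $W$. Then for every $X\succeq0$ there is a $Y\succeq0$ with*
$$P(Y)=\Pi X\qquad\text{and}\qquad\|Y\|\le\|X\|.$$

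*Proof.* Transposition is an isometry that preserves $W$, so $\Pi$ maps symmetric matrices to symmetric matrices. Let $S$ be symmetric and supported on $\hat E$, and put $T=\Pi S$. Since $T_+$ is a polynomial in $T$, we have $P(T_+)\in W$. As $S-T$ is orthogonal to $W$,
$$\|T_+\|^2=\langle T,P(T_+)\rangle=\langle S,P(T_+)\rangle=\langle S,T_+\rangle\le\|S_+\|\,\|T_+\|.$$
Hence $\|T_+\|\le\|S_+\|$. Let $\mathcal B=\{Y\succeq0:\|Y\|\le\|X\|\}$. By (1),
$$\langle S,\Pi X\rangle=\langle T,X\rangle\le\|T_+\|\,\|X\|\le\|S_+\|\,\|X\|=\max_{Y\in\mathcal B}\langle S,P(Y)\rangle.$$
So no hyperplane strictly separates $\Pi X$ from the compact convex set $P(\mathcal B)$. Therefore $\Pi X\in P(\mathcal B)$. ∎

**Part 3: Moving solutions between the instances.** Let $G$ and $G'$ be the two patterns. Form the union instance, with pattern $G\sqcup G'$, objective $C\oplus C'$, and the constraints of both instances. Taking the union changes no color. By equivalence, each stable color class has half of its members in each instance.

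The union pattern is chordal. To see this, repeatedly delete all simplicial vertices. By (F3) and (F4), each step deletes whole color classes. All of $G$ is eventually deleted, because $G$ is chordal. Every class meets $G$, so all of $G'$ is deleted too. This excludes an induced cycle of length at least four, since its first deleted vertex could not have been simplicial.

From now on $W$, $\Pi$, $P$ and $\mathcal A$ refer to the union. By Lemma 1, the space $W$ satisfies the hypothesis of Lemma 2.

Let $W_K$ be the space of vectors indexed by the constraints that are constant on color classes, and let $Q$ be the orthogonal projection onto it. Stability under (3) gives $\mathcal AW\subseteq W_K$, so $\mathcal A\Pi=Q\mathcal A\Pi$. Stability under (2) gives $\mathcal A^*W_K\subseteq W$, so $Q\mathcal A=Q\mathcal A\Pi$ after taking adjoints. Hence
$$\mathcal A\Pi=Q\mathcal A.\tag{6}$$
The projections $\Pi$ and $Q$ average over color classes. The data $C\oplus C'$ and $b\oplus b'$ are constant on these classes, and the classes split evenly. Therefore
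$$2Q(b\oplus0)=b\oplus b',\qquad2\Pi(0\oplus C')=C\oplus C'.\tag{7}$$

Let $X$ be feasible for $\mathcal I$. Lemma 2 gives $Y\succeq0$ with $P(Y)=2\Pi(X\oplus0)$. By (6) and (7),
$$\mathcal AY=\mathcal AP(Y)=2Q(b\oplus0)=b\oplus b'.$$
So the second diagonal block $Y'$ of $Y$ is feasible for $\mathcal I'$. Its objective value is
$$\langle C',Y'\rangle=\langle0\oplus C',2\Pi(X\oplus0)\rangle=\langle C\oplus C',X\oplus0\rangle=\langle C,X\rangle.$$
By symmetry, the two instances attain the same set of objective values. This proves the claims about the value and solvability.

Suppose both are solvable. The minimum-norm solution of the union is $\tilde X=X^*(\mathcal I)\oplus X^*(\mathcal I')$. Lemma 2 gives $Y\succeq0$ with $P(Y)=\Pi\tilde X$ and $\|Y\|\le\|\tilde X\|$. By (6), $Y$ is feasible. It has the same objective value as $\tilde X$, since $C\oplus C'\in W$. Uniqueness forces $Y=\tilde X$. Thus $P(\tilde X)\in W$, which is the last claim. ∎

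### 4.2 Characterization by chordality

We say that VC-EB *determines the value* of an instance if every equivalent instance, on any pattern, has the same value.

**Theorem 2.** *Let $\mathcal C$ be a class of graphs closed under induced subgraphs and disjoint unions. VC-EB determines the value of every instance with pattern in $\mathcal C$ if and only if all graphs in $\mathcal C$ are chordal.*

*Proof.* One direction is Theorem 1. For the other, suppose that $\mathcal C$ contains a graph that is not chordal. Then it contains the disjoint union of two $r$-cycles, for some $r\ge4$.

Give one edge of an $r$-cycle weight $+1$ and the other edges weight $-1$. This weighted cycle has two double covers, a pair of $r$-cycles and a single $2r$-cycle. Consider the Max-Cut relaxations whose objectives are their weighted adjacency matrices.

None of the three graphs has a triangle, so $N[u]\cap N[v]=\{u,v\}$ for every edge. By induction on the round, each entry and constraint of a cover has the color of its image in the $r$-cycle. The two instances are therefore equivalent.

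Feasible matrices satisfy $|X_{uv}|\le1$, so both values are at least $-4r$. Equality requires unit Gram vectors that agree across edges of weight $-1$ and are opposite across edges of weight $+1$. Such vectors exist on the $2r$-cycle but not on an $r$-cycle. The feasible sets are compact, so the values differ. ∎

### 4.3 Arbitrary patterns

Lemma 2 applies whenever the colors determine the powers of a matrix on the pattern. Without chordality, we can compute these powers one sparse multiplication at a time. This mechanism is known from work on WL tests and graph spectra [17]. The following rule is the localized folklore test of [21], with transposition and constraint nodes added.

The test VC-LF colors all pairs in $V^2$, starting from $([u=v],[(u,v)\in\hat E],C_{uv})$. It uses (2) and (3), with the second line of (2) replaced by
$$c^\ell(v,u),\qquad\{\!\{(c^\ell(u,x),c^\ell(x,v))\mid x\in N[v]\}\!\}.$$
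A round sends $O(nm+z)$ messages.

**Theorem 3.** *For VC-LF, the conclusions of Theorem 1 hold on arbitrary patterns and for all pairs of vertices, including those outside the pattern.*

*Proof.* Take two VC-LF-equivalent instances and form their union. Color the pairs in $V^2\cup V'^2$ by their stable colors in the separate instances. Let $\overline W$ be the space of block-diagonal matrices that are constant on color classes. Let $W$ be its subspace of matrices supported on the pattern.

The update rule shows that both spaces are closed under transposition, and that $XS\in\overline W$ for $X\in\overline W$ and $S\in W$. Also $I\in\overline W$ and $P(\overline W)\subseteq W$. Hence $S^j\in\overline W$ and $P(S^j)\in W$ for all $S\in W$ and $j\ge0$.

So Lemma 2 applies, and the rest of Part 3 above goes through unchanged. It gives the claims about the value and solvability. In the solvable case it also gives $P(\tilde X)\in W$. It remains to show that $\tilde X\in\overline W$.

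For $\eta>0$, let $Y_\eta$ be the unique minimizer of
$$\|Y\|^2+\eta^{-1}\|P(Y-\tilde X)\|^2\qquad\text{over }Y\succeq0.$$
Replacing $Y_\eta$ by the matrix that Lemma 2 provides increases neither term, because $P(\tilde X)\in W$. By uniqueness, $P(Y_\eta)\in W$. Thus $T=\eta^{-1}P(\tilde X-Y_\eta)$ lies in $W$.

The optimality condition is $\langle Y_\eta-T,Y-Y_\eta\rangle\ge0$ for all $Y\succeq0$. It says that $Y_\eta=T_+$, so $Y_\eta\in\overline W$.

Comparison with $\tilde X$ gives
$$\|Y_\eta\|^2+\eta^{-1}\|P(Y_\eta-\tilde X)\|^2\le\|\tilde X\|^2.$$
Hence $Y_\eta$ has a limit point as $\eta\to0$. This point is positive semidefinite, agrees with $\tilde X$ on the pattern, and has norm at most $\|\tilde X\|$. It must be $\tilde X$, and so $\tilde X\in\overline W$. ∎

### 4.4 Lower bounds for all equivariant schemes

A *scheme* for a pattern $G$ is a finite directed graph $\Sigma$, with labeled nodes and arcs, such that:

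1. every entry of $G$ is a node of $\Sigma$;
2. $\operatorname{Aut}(G)$ acts on $\Sigma$ by label-preserving automorphisms, extending its action on the entries.

The *cost* of $\Sigma$ is its number of nodes and arcs. We will only use Max-Cut relaxations. Their constraints depend on $G$ alone, so any constraint nodes can be counted as part of $\Sigma$.

Given an objective $C$, each node starts with its label, and each entry $(u,v)$ also receives $C_{uv}$. In every round, a node appends to its color the multiset of pairs (arc label, color of the source) over its incoming arcs. The scheme *determines the value* if any two objectives that yield the same multisets of node colors in all rounds have the same Max-Cut relaxation value.

This property is necessary for a GNN on $\Sigma$ to predict optimal values, whatever its depth, width and precision. It is also necessary for predicting an optimal solution on the pattern, since that solution determines the value.

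Auxiliary nodes may stand for tuples, cliques, rooted subgraphs, global pooling, or anything else. A message that combines two states, as in (2), is realized by one auxiliary node and three arcs. Thus VC-EB, VC-LF and VC-2-FWL are realized by schemes of cost $O(\alpha m)$, $O(nm)$ and $O(n^3)$.

**Theorem 4.** *The following bounds hold for every scheme that determines the value, with absolute implicit constants.*

*(a) Let $t\ge1$ and $q\ge3$. On the chordal pattern consisting of $t$ disjoint cliques of size $5q$, the cost is at least*
$$tq(q-1)(q-2)=\Omega(\alpha m).$$

*(b) Let $d\ge1$ and $q\ge2$. There is a $(10q+4)$-regular pattern with $n=5(4d+1)q^d$ vertices on which the cost is at least*
$$(4d+1)q^{2d+1}=\Omega(nm/d).$$

Taking $t=1$ in (a) gives $\Omega(n^3)$ for dense programs. Fixing $d$ in (b) gives the second row of the table in Section 1, and fixing $q=2$ gives the third.

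*Proof.* The idea is to replace each vertex of a base graph by five twins, and to hide a cyclic shift of the twins in the objective. A scheme can notice the shift only if one of its nodes or arcs depends on a suitable triple of base vertices. Equivariance then forces many copies of that node or arc.

For a graph $B$, let $B^{(5)}$ have vertex set $V(B)\times\mathbb Z_5$. Distinct vertices $(u,a)$ and $(v,a')$ are adjacent when $u=v$ or $\{u,v\}\in E(B)$.

A *twist* of $B$ is an antisymmetric function $\sigma:V(B)^2\to\mathbb Z_5$ whose sum along some cycle of $B$ is nonzero. An ordered triple $(u,v,x)$ is *twisted* if
$$\sigma(u,v)+\sigma(v,x)+\sigma(x,u)\ne0.$$
Its vertices are necessarily distinct, but they need not be adjacent. We derive both parts from one lemma, which we prove afterwards.

**Lemma 3.** *Suppose that $B$ has a twist for which every twisted triple has an $\operatorname{Aut}(B)$-orbit of size at least $\Lambda$. Then every scheme for $B^{(5)}$ that determines the value has cost at least $\Lambda$.*

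**Part (a).** Let $B$ consist of $t$ disjoint cliques of size $q$. Let $\sigma$ be $\pm1$ on the two orientations of one edge and zero elsewhere. Its sum along a triangle through that edge is nonzero. Every ordered triple of distinct vertices has an orbit of size at least $tq(q-1)(q-2)$, so Lemma 3 gives the bound. The pattern $B^{(5)}$ has $m=25tq^2$ and $\alpha\le5q$.

**Part (b).** Put $L=4d+1$. The base graph $B$ is a wrapped butterfly with layers indexed by $\mathbb Z_L$. Layer $i$ consists of all functions from the window $\{i,\dots,i+d-1\}\subseteq\mathbb Z_L$ to an alphabet of size $q$. Vertices in consecutive layers are adjacent if they agree on their common coordinates.

This graph is $2q$-regular and has $Lq^d$ vertices. Its automorphisms include the rotations of $\mathbb Z_L$ and independent permutations of the alphabet at each coordinate.

Number the layers $0,\dots,L-1$. For $u$ in layer $i$ and $v$ in layer $j$, let $\delta(u,v)$ be the integer in $[-2d,2d]$ congruent to $j-i$ modulo $L$. Define
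$$\sigma(u,v)=\frac{\delta(u,v)-(j-i)}{L}\pmod 5.$$
This function is antisymmetric. Along any closed sequence of vertices, its sum is the sum of $\delta$ divided by $L$, reduced modulo 5. The constant functions with one fixed letter form a cycle with sum $1$, so $\sigma$ is a twist.

Consider a twisted triple. Its three values of $\delta$ sum to a nonzero multiple of $L$ of absolute value at most $6d$, hence to $\pm L$. Reversing the triple if necessary, assume that the sum is $L$. Each value is at most $2d$, so all three are positive. The two smallest sum to at least $2d+1$, so the two largest both exceed $d$.

The three layers thus cut $\mathbb Z_L$ into three intervals, of lengths at least $d$, $d$ and $1$. Each window starts at the beginning of its interval. Hence the three windows cover at least $2d+1$ coordinates.

Permuting the alphabet at these coordinates produces at least $q^{2d+1}$ images of the triple, and rotations multiply this number by $L$. So Lemma 3 applies with $\Lambda=Lq^{2d+1}$. For $B^{(5)}$ we have $n=5Lq^d$ and $m=(10q+5)n\le13qn$. Therefore $\Lambda\ge nm/(325L)$.

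It remains to prove Lemma 3. We use an elementary fact about the alternating group $\operatorname{Alt}(5)$. This group is simple and nonabelian of order 60, and its proper subgroups have order at most 12.

**Lemma 4.** *A subgroup $H\le\operatorname{Alt}(5)^r$ that contains none of the $r$ factors has index at least $5^r$.*

*Proof.* Let $\pi_i$ be the projection of $H$ to the $i$-th factor, and let $H_i$ be its kernel. Let $J$ be the set of $i$ for which $\pi_i$ is onto.

Fix $i\in J$. Each $\pi_i(H_j)$ is normal in $\operatorname{Alt}(5)$, so it is trivial or the whole group. Suppose it is the whole group for all $j\ne i$. Start from $H$ and successively take the commutator subgroup with each $H_j$, $j\neq i$. The result lies in $\bigcap_{j\ne i}H_j$. It still projects onto the $i$-th factor, since $\operatorname{Alt}(5)$ is its own commutator subgroup. Then $H$ contains that factor, a contradiction.

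So $H_j\le H_i$ for some $j\ne i$. Since $[H:H_j]\le60=[H:H_i]$, we get $H_j=H_i$ and $j\in J$. The indices in $J$ therefore have at most $|J|/2$ distinct kernels. All $r$ kernels together intersect trivially, so
$$|H|\le60^{|J|/2}\,12^{\,r-|J|}\le12^r.\qquad∎$$

*Proof of Lemma 3.* Let $\sigma$ be the given twist, and let $\Sigma$ be a scheme for $B^{(5)}$ of cost less than $\Lambda$. We construct two objectives with different values that $\Sigma$ does not distinguish.

*The objectives.* For $\tau\in\{0,\sigma\}$ and each entry $(u,v)$ of $B$, set
$$C^\tau_{(u,a),(v,a')}=-\cos\frac{2\pi\,(a'-a-\tau(u,v))}{5}.$$
All other positions are zero. Both matrices are symmetric, and both are nonzero on exactly the entries of $B^{(5)}$.

A feasible $X$ is the Gram matrix of real unit vectors $y_{u,a}$. Put $\omega=e^{2\pi\mathrm i/5}$ and $\xi_u=\sum_a\omega^ay_{u,a}$. Then
$$\langle C^\tau,X\rangle=-\sum_{(u,v)\in\hat E(B)}\operatorname{Re}\big(\omega^{-\tau(u,v)}\,\xi_u^{*}\xi_v\big).$$
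By Parseval's identity, the five vectors $\sum_a\omega^{ja}y_{u,a}$, $j\in\mathbb Z_5$, have squared norms summing to 25. Two of them are $\xi_u$ and its complex conjugate, so $\|\xi_u\|^2\le25/2$. Both values are therefore at least $-\frac{25}{2}|\hat E(B)|$.

For $\tau=0$, this bound is attained by $y_{u,a}=(\cos\frac{2\pi a}5,\sin\frac{2\pi a}5)$. For $\tau=\sigma$, equality would require $\xi_v=\omega^{\sigma(u,v)}\xi_u\ne0$ on every edge of $B$. That is impossible along a cycle with nonzero sum. By compactness, the two values differ.

*Supports.* Let $\Gamma_u\cong\operatorname{Alt}(5)$ be the group of even permutations of the five twins of $u$. The product $\Gamma=\prod_u\Gamma_u$ is a subgroup of $\operatorname{Aut}(B^{(5)})$, so it acts on $\Sigma$. For a node or arc $e$ of $\Sigma$, define
$$\operatorname{supp}(e)=\{u\in V(B):\text{some element of }\Gamma_u\text{ moves }e\}.$$
Supports have the following properties.

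- They are constant on $\Gamma$-orbits, because each $\Gamma_u$ is normal in $\Gamma$.
- For $g\in\Gamma$, the image $ge$ depends only on the components of $g$ in $\operatorname{supp}(e)$.
- The support of an arc contains the supports of its endpoints.
- The entry $((u,a),(v,a'))$ has support $\{u,v\}$.
- If $|\operatorname{supp}(e)|=r$, the $\Gamma$-orbit of $e$ has at least $5^r$ elements. This is Lemma 4, applied to the stabilizer of $e$ in $\prod_{u\in\operatorname{supp}(e)}\Gamma_u$.
- If $\varphi\in\operatorname{Aut}(B)$ acts by $(u,a)\mapsto(\varphi u,a)$, then $\operatorname{supp}(\varphi e)=\varphi(\operatorname{supp}(e))$.

Suppose that a support of size $r$ contains a twisted triple. Its images under $\operatorname{Aut}(B)$ cover at least $\Lambda$ triples, and each image covers at most $r^3$. So there are at least $\Lambda/r^3$ distinct images. Each is the support of at least $5^r\ge r^3$ nodes or arcs. The cost is then at least $\Lambda$, a contradiction. Hence no support contains a twisted triple.

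*Indistinguishability.* A vector $g\in\mathbb Z_5^{V(B)}$ acts by $(u,a)\mapsto(u,a+g_u)$. This is an element of $\Gamma$, since 5-cycles are even. Say that $g$ *fits* a set $S\subseteq V(B)$ if $g_v-g_u=\sigma(u,v)$ for all $u,v\in S$.

Suppose that $S$ contains no twisted triple and that $g$ fits $S_0\subseteq S$. Then some $g'$ fits $S$ and agrees with $g$ on $S_0$. For nonempty $S$, choose $x\in S_0$, or any $x\in S$ if $S_0$ is empty, and put $g'_v=g_x+\sigma(x,v)$. For $u,v\in S$ we then have $g'_v-g'_u=\sigma(u,x)+\sigma(x,v)=\sigma(u,v)$.

Let $\chi^\ell_\tau$ be the coloring of $\Sigma$ after $\ell$ rounds on input $C^\tau$. We claim that
$$\chi^\ell_0(s)=\chi^\ell_\sigma(gs)\qquad\text{for every node }s\text{ and every }g\text{ that fits }\operatorname{supp}(s).\tag{8}$$
For $\ell=0$, labels are preserved by $g$. If $s$ is the entry $((u,a),(v,a'))$, the inputs also agree, since
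$$(a'+g_v)-(a+g_u)-\sigma(u,v)=a'-a.$$

For the inductive step, group the arcs entering $s$ by their supports. The same supports occur among the arcs entering $gs$. For each such support $S$, choose $g^S$ that fits $S$ and agrees with $g$ on $\operatorname{supp}(s)$.

Then $g^Ss=gs$. So $g^S$ is a label-preserving bijection from the arcs with support $S$ entering $s$ to those entering $gs$. If $s'$ is the source of one of the former arcs, then $g^S$ fits $\operatorname{supp}(s')\subseteq S$. By induction, $\chi^\ell_0(s')=\chi^\ell_\sigma(g^Ss')$. Thus $s$ and $gs$ receive the same multiset in the two runs. Their previous colors also agree, which proves (8).

Finally, for each support $S$ of a node, choose one $g$ that fits $S$. It permutes the nodes with support $S$. By (8), the two runs have the same multiset of colors in every round. So $\Sigma$ does not determine the value. ∎

This completes the proof of Theorem 4. ∎

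## 5 Edge-based Graph Neural Networks for SDPs

A *VC-EB network* replaces the colors by vectors and the multisets by sums. It starts from $h^0(u,v)=([u=v],C_{uv})$ and $h^0(k)=b_k$, and computes
$$
h^{\ell+1}(u,v)=\phi_\ell\Big(h^\ell(u,v),\sum_{x\in N[u]\cap N[v]}\mu_\ell\big(h^\ell(u,x),h^\ell(v,x)\big),\ \sum_k(A_k)_{uv}\,\nu_\ell\big((A_k)_{uv},h^\ell(k)\big)\Big),
$$
$$
h^{\ell+1}(k)=\psi_\ell\Big(h^\ell(k),\sum_{(u,v)\in\hat E}(A_k)_{uv}\,\nu'_\ell\big((A_k)_{uv},h^\ell(u,v)\big)\Big).
$$
If $h$ denotes the last layer, the output at an entry $e$ is $\rho(\Phi(\mathcal I,e))$, where
$$\Phi(\mathcal I,e)=\Big(h(e),\ \sum_{e'\in\hat E}h(e'),\ \sum_{k\in K}h(k)\Big).$$
The maps $\phi_\ell,\psi_\ell,\mu_\ell,\nu_\ell,\nu'_\ell$ and $\rho$ are ReLU networks. The architecture is equivariant and continuous in the data. Each layer sends $O(\alpha m+z)$ messages.

**Theorem 5.** *Fix $n$ and $|K|$, and let $\mathcal D$ be a Borel probability distribution on solvable instances of that size with chordal patterns. For every $\varepsilon>0$ there is a VC-EB network such that*
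$$\Pr_{\mathcal I\sim\mathcal D}\Big[\max_{e\in\hat E}\big|\rho(\Phi(\mathcal I,e))-X^*(\mathcal I)_e\big|>\varepsilon\Big]<\varepsilon.$$

*Proof.* We pass from separation to approximation as is done for linear programs in [7]. The instances of the given size form a finite disjoint union of Euclidean spaces. The map $X^*$ is first-order definable over the reals, so it is semialgebraic [4] and hence Borel. By Lusin's theorem, it is continuous on a compact set of solvable instances that has probability greater than $1-\varepsilon$.

Let $\mathcal K$ be the compact space of pairs $p=(\mathcal I,e)$, where $\mathcal I$ lies in this set and $e$ is an entry of $\mathcal I$. Put $f(p)=X^*(\mathcal I)_e$.

Suppose that $f(p)\ne f(p')$. By Theorem 1, some round of VC-EB distinguishes either the two entries or the two multisets of colors. On two fixed instances, each map in the network is evaluated at finitely many points, where its values can be prescribed freely. We can therefore make every state a one-hot encoding of its color, and every summand a one-hot encoding of the corresponding multiset element. For $\nu_\ell$ and $\nu'_\ell$, we divide this encoding by the nonzero coefficient. The resulting network has $\Phi(p)\ne\Phi(p')$.

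The pairs $(p,p')$ with $|f(p)-f(p')|\ge\varepsilon/2$ form a compact set, and separation by a fixed network is an open condition. So finitely many networks separate all these pairs. Running them in parallel gives a single feature map $\Phi$. By compactness, there is a $\delta>0$ such that
$$\|\Phi(p)-\Phi(p')\|<\delta\quad\Longrightarrow\quad|f(p)-f(p')|<\varepsilon/2.$$

Cover $\Phi(\mathcal K)$ by finitely many open $\delta$-balls with centers $\Phi(p_i)$, and take a subordinate partition of unity $(\theta_i)$. The continuous function $\rho_0=\sum_if(p_i)\theta_i$ satisfies $|\rho_0(\Phi(p))-f(p)|\le\varepsilon/2$ on $\mathcal K$. Choose a ReLU network $\rho$ within $\varepsilon/2$ of $\rho_0$ on $\Phi(\mathcal K)$. ∎

**Algorithmic implementation.** The triangles are listed once, in time $O(\alpha m)$ [9]. The network needs no elimination order or clique tree. The stable coloring itself can be computed by standard partition refinement [3, 8] on the graph of messages, with a logarithmic overhead over one round.

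The entries of $X^*$ on the pattern determine the objective and all constraints, so every positive semidefinite completion of them is optimal. On chordal patterns, constructing such a completion is classical [12, 19].

A full column of $X^*$ is also available at the same cost. Joining one vertex $v$ to all others preserves chordality, raises $\alpha$ by at most one, and adds fewer than $2n$ entries. Theorem 1 on this larger pattern covers column $v$.

## 6 Conclusion, Limitations and Future work

On a chordal sparsity pattern, messages across edges and triangles carry enough information to determine the solution of an SDP. Their number, $O(\alpha m)$, is optimal in the worst case. On arbitrary patterns the optimal number is $nm$, up to at most a logarithmic factor, and it stays nearly quadratic at bounded degree.

*Limitations.* Our bounds count messages per layer. Theorem 5 does not bound depth or width, and we report no experiments. The lower bounds concern deterministic equivariant schemes whose wiring depends on the pattern. They do not cover random node features, wiring chosen from the numerical data, or subroutines that break symmetry internally, such as fast matrix multiplication.

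*Future work.* Any pattern of treewidth $w$ has a chordal supergraph on which Theorem 1 applies at cost $O(w^2n+z)$. The choice of that supergraph may break symmetries of the original pattern, as it does for a long cycle. We do not know whether near-linear cost is always possible at bounded treewidth when every symmetry must be kept. It would also be useful to know how much depth is needed at the optimal cost per layer.

## References

[1] M. Anderson and A. Dawar. On symmetric circuits and fixed-point logics. *Theory of Computing Systems*, 2017.

[2] P. Barceló, F. Jogl, A. Kozachinskiy, M. Lanzinger, S. Neumann and C. Rojas. Message passing on the edge: Towards scalable and expressive GNNs. arXiv preprint, 2025.

[3] C. Berkholz, P. Bonsma and M. Grohe. Tight lower and upper bounds for the complexity of canonical colour refinement. *Theory of Computing Systems*, 2017.

[4] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

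[5] J.-Y. Cai, M. Fürer and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.

[6] H. Chen, C. Qian, C. Morris, A. Lodi and C. Li. Solving Max-Cut to global optimality via feasibility-preserving graph neural networks. arXiv:2605.07113, 2026.

[7] Z. Chen, J. Liu, X. Wang, J. Lu and W. Yin. On representing linear programs by graph neural networks. *ICLR*, 2023.

[8] A. Cardon and M. Crochemore. Partitioning a graph in $O(|A|\log_2|V|)$. *Theoretical Computer Science*, 1982.

[9] N. Chiba and T. Nishizeki. Arboricity and subgraph listing algorithms. *SIAM Journal on Computing*, 1985.

[10] G. A. Dirac. On rigid circuit graphs. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg*, 1961.

[11] A. M. Erisman and W. F. Tinney. On computing certain elements of the inverse of a sparse matrix. *Communications of the ACM*, 1975.

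[12] R. Grone, C. R. Johnson, E. M. Sá and H. Wolkowicz. Positive definite completions of partial Hermitian matrices. *Linear Algebra and its Applications*, 1984.

[13] M. Grohe, K. Kersting, M. Mladenov and E. Selman. Dimension reduction via colour refinement. *ESA*, 2014.

[14] F. Jogl, M. Thiessen and T. Gärtner. Expressivity-preserving GNN simulation. *NeurIPS*, 2023.

[15] F. Permenter and P. A. Parrilo. Dimension reduction for semidefinite programs via Jordan algebras. arXiv:1608.02090; *Mathematical Programming*, 2020.

[16] C. Qian and C. Morris. On the expressive power of GNNs to solve linear SDPs. *ICML*, 2026. arXiv:2604.27786.

[17] G. Rattan and T. Seppelt. Weisfeiler–Leman and graph spectra. *SODA*, 2023.

[18] K. Takahashi, J. Fagan and M.-S. Chin. Formation of a sparse bus impedance matrix and its application to short circuit study. *PICA Conference*, 1973.

[19] L. Vandenberghe and M. S. Andersen. Chordal graphs and semidefinite optimization. *Foundations and Trends in Optimization*, 2015.

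[20] M. Yau, N. Karalias, E. Lu, J. Xu and S. Jegelka. Are graph neural networks optimal approximation algorithms? *NeurIPS*, 2024.

[21] B. Zhang, G. Feng, Y. Du, D. He and L. Wang. A complete expressiveness hierarchy for subgraph GNNs via subgraph Weisfeiler–Lehman tests. *ICML*, 2023.
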